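\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Asymptotically optimal linear-time encoding of spectral null codes of every fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We turn the central limit approximation to the number of spectral null codewords into an encoder. Fix an alphabet of equally spaced symbols and nulls of any orders at rational frequencies. For every large length $n$ that meets the necessary parity condition, we encode and decode a fraction $1-o(1)$ of all codewords with $O(n)$ operations on $O(\log n)$-bit integers in the worst case, and the full set with $O(n)$ such operations on average. For binary codes with a null of fixed order $K$ at dc, the redundancy is $\frac12K^2\log_2n+O(1)$, and no encoder accepts more than one additional data bit. For dc nulls of order up to a small multiple of $\log n$, we show that near-linear-time encoders with polylogarithmic redundancy exist; these use a short stored string that is not found efficiently.
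\end{abstract}

\section{Introduction}
A code for an ac-coupled cable, a recording channel, or a visible light link has to keep signal power away from certain frequencies, above all from dc. In a {\em spectral null code of order} $K$, the Fourier transform of each codeword has a $K$-fold zero at such a frequency~\cite{IB}. A higher order deepens the notch, and it improves the distance on a partial-response channel with a matching null~\cite{KS}.

The benchmark for these codes is the {\em full set} of all words of length $n$ with the required null. For binary words and a dc null of fixed order $K$, Freiman and Litsyn~\cite{FL} proved that its redundancy is $\frac12K^2\log_2n+O(1)$. Immink and Cai~\cite{IC} used the central limit theorem to count second-order ($\text{dc}^2$-balanced) words with two prescribed symbols. From this count they estimated the spectrum of the full set, and compared it with that of first-order codes of equal redundancy.

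A designer obtains this performance only if an encoder can address the full set. For $K=1$ that is possible, because the required counts are binomial coefficients~\cite{Cov},~\cite{Ram}. For $K\ge2$, enumerative encoding uses a table of size $n^{\Theta(K^2)}$. The known fast encoders, which descend from Knuth's method~\cite{Knu}, miss the leading term of the redundancy for $K=2$~\cite{RSV},~\cite{TB},~\cite{TP} and for $K=3$~\cite{SER}. For general $K$, Roth, Siegel, and Vardy~\cite{RSV} gave a scheme whose rate tends to one, but we know of no near-linear-time encoder with logarithmic redundancy for any $K\ge4$. The need for efficient algorithms at higher orders is also noted by Buhler {\em et al.}~\cite{BG}.

We close this gap for every fixed order. The central limit theorem is used, as in~\cite{IC}, to count words with prescribed symbols, but now a whole prefix is prescribed, and the count steers the choice of the next symbol. An approximate count may lead an encoder to a prefix that has no completion. We show that subtracting a constant from suitably scaled weights excludes this for every input, at a vanishing cost in code size.

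Section~\ref{secback} gives the background and states the results. In Section~\ref{seccount}, we count the completions of a prefix. The encoders are constructed in Section~\ref{secenc}. Section~\ref{secappr} discusses their performance, and Section~\ref{secconc} concludes.

\section{Background on Spectral Null Block Codes}\label{secback}
\subsection{Definitions}
Fix $q\ge2$, and let $\cQ=\{-\frac{q-1}2,\ldots,\frac{q-1}2\}$ be the alphabet of $q$ symbols with unit spacing. A uniform symbol has variance $\sigma^2=(q^2-1)/12$. We write $\xi=x/\sigma$ for the normalized symbol, so that $|\xi|\le\sqrt3$, and $\xi=\pm1$ if $q=2$. Unless stated otherwise, positive constants $c,C,C_1,C_2$ and implied constants depend on $q$ only.

Let $G(z)$ be a monic integer polynomial of degree $K\ge1$ with all its roots on the unit circle, that is, a product of cyclotomic polynomials. The full set is
\[ S=\Bigl\{x\in\cQ^n:\ G(z)\mbox{ divides }X(z)=\sum_{i=0}^{n-1}x_iz^i\Bigr\}, \]
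where divisibility is over the reals. The {\em redundancy} of a code $\cC\subseteq S$ is $n-\log_q|\cC|$. The choice $G=(z-1)^K$ gives a dc null of order $K$, and other choices give nulls of any orders at rational frequencies.

These are the only frequencies that allow the rate to tend to one. If $\alpha\ne0$ is not a root of unity, then it is transcendental or, by Kronecker's theorem, exceeds one in some absolute value of $\mathbb{Q}(\alpha)$. So for some $d$, $\alpha^d$ is not a root of a nonzero integer polynomial of height below $q$, and $X(\alpha)=0$ determines $x_0,x_d,x_{2d},\ldots$ from the other symbols.

Let $v_i\in\Z^K$ be the coefficient vector of $z^i$ modulo $G$. It is defined for all $i\in\Z$, since $G(0)=\pm1$, and $v_0,\ldots,v_{K-1}$ are the unit vectors. A word is in $S$ exactly when $\sum x_iv_i=0$. In Newton's interpolation formula for $z^i$ at the roots of $G$, the $k$th divided difference has modulus at most $\binom ik$. Hence
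\begin{equation}\label{eqv}
\|v_i\|_1\le\sum_{k<K}\binom ik2^k\le(2m)^{K-1},\quad 0\le i<m .
\end{equation}
Define
\[ N_m(s)=\Bigl|\Bigl\{x\in\cQ^m:\sum_{i=0}^{m-1}x_iv_i=s\Bigr\}\Bigr| . \]
This count vanishes outside $\Lambda_m=\Z^K+\frac{q-1}2\sum_{i=0}^{m-1}v_i$. We call $n$ {\em admissible} if $0\in\Lambda_n$; otherwise $S$ is empty. For $q=2$ and $G=(z-1)^K$, this is the known condition that $2^{\lfloor\log_2K\rfloor+1}$ divides $n$~\cite{RSV}.

By (\ref{eqv}), the recursion $N_k(s)=\sum_xN_{k-1}(s-xv_{k-1})$ yields all nonzero counts with $k\le m$ in $m^{O(K^2)}$ bit operations. We call the result the {\em table of depth} $m$. With it, the words counted by $N_m(s)$ can be converted to and from their lexicographic ranks within the same bound~\cite{Cov}.

\subsection{Results}
A message is an integer index, given by its base-$q$ digits. An {\em operation} is an addition, multiplication, division with remainder, comparison, or memory access. All algorithms are deterministic. In Theorems~\ref{thm1} and~\ref{thm2}, the cost includes the construction of all tables.

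\begin{theorem}\label{thm1}
There is an integer $C$ with the following property. Let $n\ge3$ be admissible, let $1/\delta\ge2$ be an integer, and suppose that
\[ m_0:=C^K\delta^{-2}\lceil\log_2n\rceil^3\le n . \]
Then $S$ is nonempty, and there is an injective encoder from $\{0,\ldots,W-1\}$ into $S$ with $W\ge(1-\delta)|S|$. For every message, encoding and decoding take $O(K^2n)$ operations on integers of $O(K^2\log n)$ bits, and $m_0^{O(K^2)}$ further bit operations.
\end{theorem}

Take $1/\delta=\lceil\log_2n\rceil$ and $n$ large. For fixed $G$, a fraction $1-o(1)$ of $S$ is then encoded with $O(n)$ operations on $O(\log n)$-bit integers. For all $K\le c(\ln n)^{1/3}$ we have $m_0^{O(K^2)}\le n$, so the same fraction is reached with $n(\log n)^{O(1)}$ bit operations.

\begin{theorem}\label{thm2}
Fix $G$ and $A>0$. For all sufficiently large admissible $n$ there is a bijection from $\{0,\ldots,|S|-1\}$ onto $S$ with the following cost. Indices below $(1-n^{-A})|S|$ are encoded and decoded with $O(n)$ operations on $O(\log n)$-bit integers, the implied constants depending on $q,G,A$. The remaining indices take $n^{O(K^2)}$ operations, with an exponent independent of $A$. In particular, for $A$ large the average cost over all indices is $O(n)$.
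\end{theorem}

The third result has polynomial dependence on $K$. It gives up the sharp redundancy, and its encoder uses a stored string whose existence is proved by counting.

\begin{theorem}\label{thm3}
Let $G=(z-1)^K$, $n\ge3$, and suppose that $S$ is nonempty with redundancy $\rho$. Put $T=K+\rho+\ln n$. There are a code $\cC\subseteq S$ of redundancy $T^{O(1)}$ and a string of $T^{O(1)}$ bits such that, given the string, $\cC$ is encoded and decoded with $nT^{O(1)}$ bit operations. If $n$ is admissible and $K\le c\ln n$, then $S$ is nonempty and $T=O(\ln^3n)$.
\end{theorem}

\section{Counting of Completions}\label{seccount}
For $m\ge K$, put
\begin{gather*}
M_m=\sum_{i=0}^{m-1}v_iv_i^{\top},\qquad E_m(s)=\frac{s^{\top}M_m^{-1}s}{\sigma^2},\\
g_m(s)=\frac{e^{-E_m(s)/2}}{(2\pi\sigma^2)^{K/2}\sqrt{\det M_m}} .
\end{gather*}
The central limit approximation to $N_m(s)$ is $q^mg_m(s)$. The number $\sigma^2E_m(s)$ is the least energy $\sum y_i^2$ of a real solution of $\sum_{i=0}^{m-1}y_iv_i=s$, attained at $y_i=v_i^{\top}M_m^{-1}s$. Since $M_K$ is the identity matrix, (\ref{eqv}) and Hadamard's inequality give
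\begin{equation}\label{eqdet}
1\le\det M_m\le(2m)^{2K^2}.
\end{equation}

\subsection{Two properties of the constraint}
Let $V$ be the space of sequences $f(i)=\theta\cdot v_i$, $\theta\in\R^K$. These are the real solutions of $\sum_kG_kf(i+k)=0$, where $G=\sum G_kz^k$. The integer sequences in $V$ are those with $\theta\in\Z^K$. The space $V$ is invariant under shifts, and also under reversal, because the reciprocal polynomial of $G$ is $\pm G$.

The first lemma is an inequality of a known type for exponential sums; see~\cite{Erd}. The product of rotated polynomials in its proof is a device of Hal\'asz~\cite{Hal}.

\begin{lemma}\label{lemlev}
There is an absolute constant $c_0\ge1$ such that for $f\in V$, an interval $B$ of $L$ integers, and $i\in B$,
\[ f(i)^2\le\frac{c_0K^2}{L}\sum_{k\in B}f(k)^2 . \]
\end{lemma}
\begin{IEEEproof}
The point $i$ is an endpoint of a subinterval of length at least $L/2$. So we may assume $B=\{0,\ldots,L-1\}$ and $i=0$. We may also assume $L>K$. Put $d=\lceil L/K\rceil\ge2$ and
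\[ F(\omega)=\Bigl(\frac{\sin(d\omega/2)}{d\sin(\omega/2)}\Bigr)^2=\frac1{d^2}\sum_{k,l=1}^{d}\cos(k-l)\omega . \]
For $|\omega|\le\pi/d$ we have $1-F\ge d^2\omega^2/40$. For $\pi/d\le|\omega|\le\pi$ we have $F\le\frac12$, so that $-\ln(1-F)\le2F$. As $F$ has mean $1/d$, the mean of $-\ln(1-F)$ is at most $\gamma/d$, with $\gamma$ absolute.

By the Fej\'er--Riesz theorem, $1-F=|U|^2$ on the unit circle for a polynomial $U$ of degree $d-1$ without zeros in the open disk. Thus $U(1)=0$, $|U|\le1$ on the circle, and $|U(0)|^2\ge e^{-\gamma/d}$. Let $\zeta_1,\ldots,\zeta_K$ be the roots of $G$, and set
\[ P(z)=\prod_{k=1}^K\frac{U(z/\zeta_k)}{U(0)} . \]
This is a multiple of $G$ of degree less than $L$, so $\sum P_kf(k)=0$. Also $P_0=1$ and $\sum|P_k|^2\le e^{\gamma K^2/L}$. By the Cauchy--Schwarz inequality,
\[ f(0)^2\le(e^{\gamma K^2/L}-1)\sum_{k=1}^{L-1}f(k)^2 . \]
Rearranging gives $f(0)^2\le(1-e^{-\gamma K^2/L})\sum_{k\in B}f(k)^2$, which implies the lemma.
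\end{IEEEproof}

With $\lambda_m=c_0K^2/m$, it follows that for $0\le i<m$
\begin{equation}\label{eqlev}
(\theta\cdot v_i)^2\le\lambda_m\,\theta^{\top}M_m\theta,\qquad v_i^{\top}M_m^{-1}v_i\le\lambda_m .
\end{equation}
Let $\|y\|$ denote the distance from $y$ to the nearest integer, and define
\[ \Omega=\{\theta\in\R^K:|\theta\cdot v_i|<2^{-K}\mbox{ for }0\le i<m\}. \]
For $m\ge K$ this set lies in the cube $(-\frac12,\frac12)^K$.

\begin{lemma}\label{lemminor}
If $m\ge K$ and $\theta\notin\Omega+\Z^K$, then
\[ \sum_{i=0}^{m-1}\|\theta\cdot v_i\|^2\ge\frac{m}{5c_0K^24^K} . \]
\end{lemma}
\begin{IEEEproof}
Let $f(i)=\theta\cdot v_i$. Call $i\in\{0,\ldots,m-1\}$ good if $\|f(i)\|<2^{-K}$, and bad otherwise. Consider a maximal run $B$ of good indices with $|B|\ge K$, and let $f_0(i)$ be the integer nearest to $f(i)$ on $B$. When $i,\ldots,i+K$ lie in $B$, the integer $\sum_kG_kf_0(i+k)$ has modulus less than $2^{-K}\sum|G_k|\le1$, so it is zero. Hence $f_0$ extends to an integer sequence in $V$, and $f_1=f-f_0\in V$ satisfies $|f_1|=\|f\|$ on $B$.

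If every index were good, this would give $\theta\in\Omega+\Z^K$. So each run $B$ has a bad neighbor $i^*$. If $|B|\ge2c_0K^2$, we apply Lemma~\ref{lemlev} to $f_1$ on $B\cup\{i^*\}$. Since $|f_1(i^*)|\ge2^{-K}$, we find
\[ \sum_{i\in B}\|f(i)\|^2\ge\frac{|B|}{2c_0K^24^K} . \]
Each bad index contributes at least $4^{-K}$. Together with the shorter runs next to it, it covers at most $1+4c_0K^2$ indices. Summing proves the lemma.
\end{IEEEproof}

\subsection{The central limit approximation}
For $q=2$, $s=0$, and fixed $G=(z-1)^K$, the next estimate is the theorem of Freiman and Litsyn~\cite{FL}. An encoder needs it far into the tails, which we reach by the usual exponential change of measure. We write $\jmath=\sqrt{-1}$.

\begin{lemma}\label{lemllt}
There is $C_1$ such that if $m\ge K$, $s\in\Lambda_m$, and
\[ \Delta:=C_1^K(1+E_m(s))^{3/2}m^{-1/2}\le1, \]
then $|N_m(s)-q^mg_m(s)|\le\Delta\,q^mg_m(s)$.
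\end{lemma}
\begin{IEEEproof}
The constants below do not depend on $C_1$, which is chosen last. Write $M,\lambda,E$ for $M_m,\lambda_m,E_m(s)$, and put $\eps=\lambda^{1/2}(1+E)^{3/2}$. The hypothesis gives $m\ge C_1^{2K}$ and makes $\eps$ as small as we wish. The numbers $b_i=v_i^{\top}M^{-1}s/\sigma$ satisfy
\[ \sum\sigma b_iv_i=s,\qquad\sum b_i^2=E,\qquad b_i^2\le\lambda E, \]
so that $\sum|b_i|^3\le\eps$.

Let $\kappa(t)=\ln(q^{-1}\sum_xe^{t\xi})=t^2/2+O(t^4)$. Choose $t_i=b_i+O(|b_i|^3)$ with $\kappa'(t_i)=b_i$, and draw the $x_i$ independently with probabilities $q^{-1}e^{t_i\xi_i-\kappa(t_i)}$. A word with $\sum x_iv_i=s$ has $\sum b_i\xi_i=E$, and hence has probability $q^{-m}e^{E/2+O(\eps)}$. Therefore
\begin{equation}\label{eqtilt}
N_m(s)=q^me^{-E/2+O(\eps)}\Pr\Bigl[\sum x_iv_i=s\Bigr].
\end{equation}
Let $\phi_i(y)$ be the mean of $e^{2\pi\jmath y(x_i-\sigma b_i)}$. Put $y_i=\theta\cdot v_i$ and $Y=\sum y_i^2=\theta^{\top}M\theta$. Since $\sum x_iv_i-s\in\Z^K$, the probability in (\ref{eqtilt}) equals
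\begin{equation}\label{eqfour}
\int_{[-1/2,1/2]^K}\prod_i\phi_i(y_i)\,d\theta .
\end{equation}
We compare this with $\int_{\R^K}e^{-2\pi^2\sigma^2Y}d\theta=g_m(0)$. Note that for any constant $c$ there is a $C$ with
\begin{equation}\label{eqgauss}
\int_{\R^K}(1+Y)^2e^{-cY}d\theta\le C^Kg_m(0).
\end{equation}

Every symbol has probability at least $1/(2q)$, so $|\phi_i(y)|\le e^{-c\|y\|^2}$. By Lemma~\ref{lemminor}, the part of (\ref{eqfour}) outside $\Omega$ is at most $\exp(-cm/(K^24^K))$. For large $C_1$ we have $K^44^K\le\sqrt m$, and this part is at most $(2m)^{-K^2-1}$. By (\ref{eqdet}), that is at most $C^K\eps g_m(0)$. Outside $\Omega$ we also have $1\le2^K\sqrt{\lambda Y}$ by (\ref{eqlev}). So by (\ref{eqgauss}) the Gaussian integral outside $\Omega$ obeys a bound of the same form.

On $\Omega$, Taylor's formula gives
\[ |\phi_i(y_i)-e^{-2\pi^2\sigma^2y_i^2}|\le C(|y_i|^3+|b_i|y_i^2), \]
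and both terms on the left have modulus at most $e^{-cy_i^2}$. Replacing one factor at a time and using (\ref{eqlev}), we get
\[ \Bigl|\prod_i\phi_i(y_i)-e^{-2\pi^2\sigma^2Y}\Bigr|\le C\sqrt\lambda\,(\sqrt Y+\sqrt E)\,Ye^{-cY}. \]
Thus (\ref{eqfour}) equals $g_m(0)(1+O(C^K\eps))$. With (\ref{eqtilt}) and a large $C_1$, the lemma follows.
\end{IEEEproof}

\section{Encoding}\label{secenc}
The encoder emits $x_{n-1},x_{n-2},\ldots$ in this order. A prefix $u=(x_{n-1},\ldots,x_m)$ has {\em level} $m$ and {\em state}
\[ s=s^\circ-\sum_{i=m}^{n-1}x_iv_i . \]
The initial state $s^\circ$ is zero, except in Lemma~\ref{lemsteer} and Section~\ref{seclarge}. For $s^\circ=0$ and admissible $n$ we have $s\in\Lambda_m$, and $N(u)=N_m(s)$ codewords begin with $u$. The extension $ux$ has state $s-xv_{m-1}$.

\subsection{Enumeration with approximate weights}
Enumerative weights need only satisfy an inequality, and can then be kept to few digits. This principle is familiar from arithmetic coding~\cite{Ris} and from floating-point enumeration~\cite{Imm}; see also~\cite{Acc}. We use it in the following form.

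\begin{lemma}\label{lemcoder}
Let $0\le r\le m_0\le n$ and $m_0\ge2$. Suppose that integers $a(u)\ge0$ satisfy
\begin{align}
q\,a(u)&\le\sum_{x\in\cQ}a(ux)&&\mbox{at levels }m>m_0,\label{eqA}\\
a(u)\,q^{m_0-r}&\le N(u)&&\mbox{at level }m_0.\label{eqB}
\end{align}
Then $W=a(\emptyset)q^{n-r}\le|S|$, and $S$ can be ordered so that its first $W$ words are encoded and decoded with the table of depth $m_0$, the weights of the one-symbol extensions of their prefixes, and $O(n)$ operations on integers of $O(r+\log n)$ bits. The other words are recognized at the same cost, and are handled with these weights and $n^{O(K^2)}$ operations.
\end{lemma}
\begin{IEEEproof}
At level $m$ put $W(u)=a(u)q^{m-r}$. Then $W(u)\le\sum_xW(ux)$, so $W(u)\le N(u)$ and $a(u)\le q^r$ by induction. We list the codewords that begin with $u$ as follows. At level $m_0$ the list is lexicographic. At a higher level, it begins with the first $W(ux)$ words of the list of each $ux$, in the order of $x$, and continues with the remainders of these lists.

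For an index $I<W(u)$, the encoder holds only $J=\lfloor I/q^{m-r}\rfloor<a(u)$. Put $o_x=\sum_{y<x}a(uy)$. The encoder reads the next digit $d$ of $I$, and emits the symbol $x$ for which
\begin{equation}\label{eqstep}
J'=qJ+d-o_x\quad\mbox{satisfies}\quad0\le J'<a(ux).
\end{equation}
This $x$ exists by (\ref{eqA}). The register becomes $J'$, and the unread digits are unchanged. At level $m_0$, the register and the unread digits form an index below $N(u)$, and the table supplies the last $m_0$ symbols.

The decoder computes the weights along the word, ranks the last $m_0$ symbols, and reverses the steps (\ref{eqstep}). If the index at some prefix $u$ is at least $W(u)$, the same holds at every shorter prefix, so the word is not among the first $W$. For such words and indices, the table of depth $n$ gives the lengths of all parts of all lists.
\end{IEEEproof}

\subsection{Weights from the central limit theorem}
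Consider a prefix of level $m>m_0\ge K$ and state $s$. With $v=v_{m-1}$, put
\[ h=v^{\top}M_m^{-1}v,\qquad b=v^{\top}M_m^{-1}s/\sigma . \]
Thus $\sigma b$ is the next symbol of the real completion of least energy. Define the rational numbers
\begin{equation}\label{eqpsi}
\psi(x)=1+\xi b+\tfrac12(\xi^2-1)(b^2-h),
\end{equation}
whose sum over $x\in\cQ$ is $q$.

We start from an integer $w(\emptyset)$ with $n^2<w(\emptyset)\le qn^3$. A prefix $u$ is {\em live} if $w(u)$ has been defined and exceeds $n^2$. For live $u$ we set
\begin{equation}\label{eqw}
a(u)=w(u)-n^2,\qquad w(ux)=\lceil\psi(x)w(u)\rceil,
\end{equation}
the second rule being used above level $m_0$. All other prefixes have $a(u)=0$. Condition (\ref{eqA}) holds, because for live $u$
\[ \sum_xa(ux)\ge\sum_x(w(ux)-n^2)\ge q\,a(u). \]
The encoder visits live prefixes only. The next lemma shows that this keeps it where the Gaussian count is accurate.

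\begin{lemma}\label{lemsteer}
There is $C_2$ with the following property. Let $s^\circ$ be any initial state, and put
\[ E^*=E_n(s^\circ)+2K^2\ln(2n)+2\ln(qn)+2 . \]
If $\eta:=C_2K^3(E^*)^{3/2}m_0^{-1/2}\le1$, then every live prefix $u$, of level $m$ and state $s$, satisfies
\begin{equation}\label{eqtrack}
w(u)\le e^{\eta}\,w(\emptyset)\,g_m(s)/g_n(s^\circ),
\end{equation}
as well as $E_m(s)\le E^*$ and $w(u)\le n^2e^{E^*/2}$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eqdet}), inequality (\ref{eqtrack}) implies
\[ w(u)\le n^2e^{(E^*-E_m(s))/2}. \]
Since $w(u)>n^2$, this gives the other two claims. We prove (\ref{eqtrack}) by induction on the length of $u$, and so we may assume that the energy bound holds for all proper prefixes of $u$.

Consider a step from one of these, now writing $m$ and $s$ for its level and state. From $M_{m-1}=M_m-vv^{\top}$ we obtain
\begin{equation}\label{equpd}
\begin{aligned}
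\det M_{m-1}&=(1-h)\det M_m,\\
M_{m-1}^{-1}&=M_m^{-1}+\frac{M_m^{-1}vv^{\top}M_m^{-1}}{1-h},
\end{aligned}
\end{equation}
and therefore
\begin{equation}\label{eqratio}
\frac{g_{m-1}(s-xv)}{g_m(s)}=\frac1{\sqrt{1-h}}\exp\frac{2\xi b-\xi^2h-b^2}{2(1-h)} .
\end{equation}
Put $\eps_m=(\lambda_mE^*)^{1/2}$, which is small when $C_2$ is large. By (\ref{eqlev}) and the Cauchy--Schwarz inequality, $h\le\eps_m^2$ and $b^2\le hE_m(s)\le\eps_m^2$. The logarithms of (\ref{eqpsi}) and (\ref{eqratio}) are both equal to
\[ \xi b+\tfrac12(h-\xi^2h-b^2)+O(\eps_m^3). \]
Also $\psi(x)\ge\frac12$, so rounding in (\ref{eqw}) costs a factor of at most $1+2/n^2$. The logarithmic errors along $u$ sum to at most
\[ \frac2n+C\sum_{m>m_0}\eps_m^3=O\bigl(K^3(E^*)^{3/2}m_0^{-1/2}\bigr), \]
which is at most $\eta$ for large $C_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Here $s^\circ=0$, so $E^*=O(K^2\ln n)$. Take $C$ so large that $\eta\le\delta/8$, that $2/n\le\delta/8$, and that $\Delta\le\delta/8$ in Lemma~\ref{lemllt} whenever $m\ge m_0$ and $E_m(s)\le E^*$. Compute a rational number $\tilde g$ with
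\[ (1-\delta/2)g_n(0)\le\tilde g\le(1-\delta/4)g_n(0). \]
Define $r$ by $n^3\le q^r\tilde g<qn^3$, and set $w(\emptyset)=\lfloor q^r\tilde g\rfloor$. By (\ref{eqdet}), $0\le r=O(K^2\ln n)$, so $r\le m_0$ for large $C$.

For a live prefix of level $m_0$, Lemmas~\ref{lemsteer} and~\ref{lemllt} give
\begin{align*}
a(u)q^{-r}&\le e^{\delta/8}(1-\delta/4)\,g_{m_0}(s)\\
&\le(1-\delta/8)\,g_{m_0}(s)\le q^{-m_0}N(u).
\end{align*}
This is (\ref{eqB}), so Lemma~\ref{lemcoder} applies. Since $|S|\le(1+\delta/8)q^ng_n(0)$, the number of messages satisfies
\[ W\ge(1-2/n)\,q^n\tilde g\ge(1-\delta)|S| , \]
and it is positive.

It remains to count operations. The vectors $v_i$ are generated in either direction with $O(K)$ operations each, so $M_n$ takes $O(K^2n)$ operations. Inverting $M_n$ and finding $\tilde g$ take $(K\log n)^{O(1)}$ bit operations. We store $M_m^{-1}$ exactly, as its integer adjugate and determinant. By (\ref{eqv}) these have entries of $O(K^2\log n)$ bits, and the weights have the same length by Lemma~\ref{lemsteer}. One step of (\ref{eqpsi}), (\ref{eqw}), and (\ref{equpd}) takes $O(K^2)$ operations. The table accounts for the term $m_0^{O(K^2)}$.
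\end{IEEEproof}

\subsection{Finer approximations and the full set}
Lemma~\ref{lemcoder} orders all of $S$. To make the average cost linear, we make the slow indices rare by adding Edgeworth corrections to $g_m$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Constants may now depend on $G$ and $A$. Let $m_0=\lceil n^\alpha\rceil$, with $\alpha>0$ so small that the table of depth $m_0$ costs $O(n)$. Put $A'=A+K^2+2$ and $r=\lceil A'\log_qn\rceil$, and fix $k_0$ with $\alpha(k_0-1)>A'$.

Let $\phi(y)=q^{-1}\sum_xe^{2\pi\jmath xy}$. For $s\in\Lambda_m$, with $y_i$ and $Y$ as before,
\[ q^{-m}N_m(s)=\int_{[-1/2,1/2]^K}e^{-2\pi\jmath\theta\cdot s}\prod_i\phi(y_i)\,d\theta . \]
By Lemma~\ref{lemminor} and $|\phi(y)|\le e^{-c\|y\|^2}$, the region $Y>\ln^2m$ contributes less than any power of $1/m$. For large $m$ the region $Y\le\ln^2m$ lies in $\Omega$. Let $\kappa_{2k}$ be the cumulants of a uniform symbol, which are rational, and define
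\[ \Psi(\theta)=\sum_{k=2}^{k_0}\frac{\kappa_{2k}}{(2k)!}\sum_{i=0}^{m-1}(2\pi\jmath\,\theta\cdot v_i)^{2k}. \]
By (\ref{eqlev}), $\sum y_i^{2k}\le Y(\lambda_mY)^{k-1}$. For $Y\le\ln^2m$ we thus have $\Psi=O(m^{-1}\ln^4m)$ and
\[ \prod_i\phi(y_i)=e^{-2\pi^2\sigma^2Y}\sum_{l<k_0}\frac{\Psi(\theta)^l}{l!}+O(m^{1-k_0}). \]
Since $\Psi=O((1+Y)^{k_0})$ everywhere, the main term may be integrated over all of $\R^K$ at negligible cost. Multiplication by $2\pi\jmath\theta$ corresponds to applying $-\nabla$ to $g_m$. Hence, uniformly in $s\in\Lambda_m$,
\begin{equation}\label{eqedge}
q^{-m}N_m(s)=g_m(s)\,\Pi+O(m^{1-k_0}),
\end{equation}
where $\Pi$ is a fixed rational polynomial in the entries of $s$, $M_m^{-1}$, and the tensors $\sum_{i=0}^{m-1}v_i^{\otimes2k}$, $k\le k_0$.

These entries have $O(\log n)$ bits and are updated with $O(1)$ operations per symbol. The factor $g_m(s)$ is also obtained with $O(1)$ operations, to within any fixed power of $1/n$. For this we tabulate $e^{-t}$ on $[0,C\ln n]$ and $t^{-1/2}$ on $[1,4]$ at spacing about $n^{-1/2}$, which costs $o(n)$, and use a bounded number of Taylor terms. So for $m\ge m_0$, (\ref{eqedge}) yields in $O(1)$ operations an integer $F(u)$ with
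\[ |F(u)-q^{r-m}N(u)|\le1 . \]

Set $a(u)=\max\{F(u)-2m,0\}$. Condition (\ref{eqB}) is immediate. From $N(u)=\sum_xN(ux)$ we get $qF(u)\le\sum_x(F(ux)+2)$, which gives (\ref{eqA}). Finally, $|S|\ge cq^nn^{-K^2}$ by Lemma~\ref{lemllt} and (\ref{eqdet}), so that for large $n$
\[ |S|-W\le(2n+1)q^{n-r}\le n^{-A}|S| . \]
Lemma~\ref{lemcoder} completes the proof.
\end{IEEEproof}

\subsection{Codes of large order}\label{seclarge}
When $K$ is large, the table becomes too expensive. We replace it by a few reserved positions. In order that these suffice, the encoder steers with respect to a multiple of $G$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
The last assertion follows from Lemma~\ref{lemllt} and (\ref{eqdet}). For the rest we may assume that $n$ exceeds a large fixed power of $T$, since otherwise one stored codeword is a suitable code.

{\em 1) The enlarged constraint.} We begin with the classical pigeonhole argument for equal sums of powers. By (\ref{eqv}), for some $L=O(K^3)$ two polynomials of degree at most $L$ with coefficients in $\{0,1\}$ agree modulo $G$. This gives a multiple $P$ of $G$ with coefficients in $\{0,\pm1\}$, degree at most $L$, and $P(0)=1$. Let $\hat G$ be the monic greatest common divisor of $P(z),P(z^2),\ldots,P(z^{L+1})$. It is an integer polynomial of degree $D\le L$, divisible by $G$. If $\hat G(\alpha)=0$, then $\alpha,\ldots,\alpha^{L+1}$ are roots of $P$, so two of them coincide and $\alpha$ is a root of unity. From now on $v_i$, $M_m$, and $E_m$ refer to $\hat G$.

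Let $m_0\ge L(L+2)$. We claim that every real multiple of $\hat G$ of degree below $m_0$ is a linear combination of polynomials $z^iP(z^d)$ of degree below $m_0$. A generic linear combination $P^*$ of the $P(z^d)$, $d\le L+1$, has $\gcd(P,P^*)=\hat G$. So the multiple equals $A_1P+A_2P^*$ with $\deg A_2<L$, and the claim follows. Choosing a basis among these polynomials and rounding the coefficients, we obtain an integer multiple of $G$, of degree below $m_0$, whose coefficients differ from the given ones by at most $m_0/2$.

{\em 2) The reserved positions.} Let $m_0$ be a sufficiently large fixed power of $\lceil T\rceil$. Put $Z=3m_0^2L^3$ and $n'=n-Z$, and number the positions from $-Z$ to $n'-1$. For $0\le i<m_0$ and $d\ge m_0$, the {\em pattern}
\[ \pm z^i\bigl(1-P(z^{-d})\bigr) \]
is congruent to $\pm z^i$ modulo $G$. Its nonzero coefficients are $\pm1$, at some of the negative positions $i-d,\ldots,i-Ld$. For each $i$ and each sign we select $m_0$ patterns, all with disjoint supports. A greedy choice excludes at most $2m_0^2L^2$ values of $d$ at any stage, so all supports fit in $[-Z,-1]$.

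Let $\beta$ be a word on these $Z$ positions that has the lowest symbol where a pattern has $+1$, and the highest symbol elsewhere. Any subset of the patterns can be added to $\beta$ without leaving the alphabet.

{\em 3) The initial state.} For a uniform word $x\in\cQ^n$, the energy $E_{n'}(\sum_{i\ge0}x_iv_i)$ is a sum of $D$ squares $(\sum_{i\ge0}\xi_if(i))^2$, each with $\sum_{i\ge0}f(i)^2=1$. By Hoeffding's inequality, it exceeds $Dt^2$ with probability at most $2De^{-t^2/6}$. As $S$ has probability $q^{-\rho}$, this energy is $O(DT)$ for some $x^\circ\in S$. Put
\[ s^\circ=\sum_{i\ge0}x_i^\circ v_i+\sum_{i<0}(x_i^\circ-\beta_i)v_i . \]
If $f(i)=\theta\cdot v_i$ and $\sum_{i\ge0}f(i)^2=1$, then Lemma~\ref{lemlev} on all $n$ positions gives
\[ \max f^2\le\frac{c_0D^2}{n}(1+Z\max f^2), \]
so $\max f^2\le2c_0D^2/n$. The second sum in $s^\circ$ therefore changes $\sqrt{E_{n'}}$ by at most $qZ(2c_0D^2/n)^{1/2}/\sigma\le1$. Thus $E_{n'}(s^\circ)=O(DT)$.

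We use Lemma~\ref{lemsteer} for $\hat G$ and length $n'$. There $E^*=O(L^2T)$, with a constant independent of the choice of $m_0$. So $m_0$ can be chosen such that $\eta\le1$, all weights of live prefixes are below $q^{m_0}$, and $q+\sigma\sqrt{E^*}\le m_0/2$. The stored string consists of $P$, $m_0$, and $s^\circ$.

{\em 4) The encoder.} Start with $w(\emptyset)=n'^2+1$ and $J=0$. The steps (\ref{eqstep}) turn $n'-m_0$ message digits into the symbols $x_{n'-1},\ldots,x_{m_0}$. Write the final register $J$ in base $q$ as $x_{m_0-1},\ldots,x_0$, and put $\beta$ in the negative positions. Call this word $X$.

The state $s$ at level $m_0$ has a rational completion $y$ of energy at most $\sigma^2E^*$. By the definition of $s^\circ$,
\[ X-X^\circ\equiv R:=\sum_{i=0}^{m_0-1}(x_i-y_i)z^i\pmod{\hat G}, \]
and the coefficients of $R$ have modulus at most $m_0/2$. The remainder $R_0$ of $R$ modulo $\hat G$ is an integer polynomial, because $X-X^\circ$ has integer coefficients. We round $R_0-R$ as in part~1 and subtract the result from $R_0$. This gives an integer polynomial of degree below $m_0$, with coefficients of modulus at most $m_0$, that is congruent to $X$ modulo $G$. Adding the appropriate patterns cancels it and produces a word of $S$.

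The patterns alter negative positions only. So the decoder can read $J$, recompute the weights, and reverse (\ref{eqstep}). The redundancy is $Z+m_0=T^{O(1)}$. Each symbol costs $T^{O(1)}$ bit operations, as do the selection of the patterns and the final rational linear algebra.
\end{IEEEproof}

\section{Appraisal of Performance}\label{secappr}
\subsection{Codes with a second-order null}
For $q=2$ we have $\xi^2=1$, and (\ref{eqpsi}) reduces to $\psi=1\pm b$. Let $G=(z-1)^2$, and suppose that the $m$ remaining bipolar symbols must supply $\sum\xi_i=\mu_0$ and $\sum i\xi_i=\mu_1$. Then
\[ b=\frac{6\mu_1-2(m-2)\mu_0}{m(m+1)} . \]
The encoder computes $w_\pm=\lceil(1\pm b)w\rceil$ and shifts one data bit into $J$. If $J<w_--n^2$, it emits $-1$ and keeps $w_-$. Otherwise it emits $+1$, keeps $w_+$, and subtracts $\max\{w_--n^2,0\}$ from $J$.

Here $\det M_n=n^2(n^2-1)/12$, and Lemma~\ref{lemllt} gives the count $|S|\sim4\sqrt3\,2^n/(\pi n^2)$ used in~\cite{IC}. With a whole number of data bits, the redundancy is therefore less than $2\log_2n$ for all large multiples $n$ of~4.

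\subsection{Spectrum}
For $\cC\subseteq S$ define
\[ H_{\cC}(\omega)=\frac1{n\sigma^2|\cC|}\sum_{x\in\cC}|X(e^{\jmath\omega})|^2 . \]
If $\cC$ is closed under negation, this is the power spectrum of a stream of independent, equally likely codewords. All terms are nonnegative, so the code of Theorem~\ref{thm1} satisfies $H_{\cC}(\omega)\le H_S(\omega)/(1-\delta)$ at every frequency, including those inside the notch.

For $q=2$ and $m_0<n$, closure under negation is free. At the first step $b=0$, so each first symbol receives $W/2$ words, and we may use one of these halves together with its negatives. The full-set rate and low-frequency suppression studied in~\cite{IC} are thus attained asymptotically by a linear-time encoder, when its $W$ messages are equally likely.

\subsection{Comparison with prior art}
\begin{table}
\caption{Redundancy of fast binary encoders for a dc null of fixed order $K$. Logarithms are to base 2.}\label{tab}
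\[\begin{array}{c|l|l}\hline
K&\mbox{earlier work}&\mbox{Theorem~\ref{thm1}}\\\hline
2&3\log n+O(\log\log n)\ \mbox{\cite{RSV}}&2\log n+O(1)\\
3&9\log n+O(\log\log n)\ \mbox{\cite{SER}}&4.5\log n+O(1)\\
\ge4&o(n)\ \mbox{\cite{RSV}}&\frac12K^2\log n+O(1)\\\hline
\end{array}\]
\end{table}
Table~\ref{tab} compares redundancies. For $K=2$, the later design in~\cite{TP} adds about $2\log_2n$ check bits to a dc-balanced word, which gives about $2.5\log_2n$ when combined with an optimal first-order code. The encoder of Theorem~\ref{thm1} accepts $\lfloor\log_2W\rfloor\ge\lfloor\log_2|S|\rfloor-1$ data bits, so no encoder of any complexity gains more than one bit on it.

For orders proportional to $\log n$, the existence bound $O(2^K\log n)$ of~\cite{RSV} is a power of $n$. In the range $K\le c\ln n$, Theorem~\ref{thm3} gives polylogarithmic redundancy together with a fast encoder.

The encoders of Knuth type retain the advantage that they need no multiplications or divisions. Our bounds are asymptotic. We have not optimized the constants, and we make no claim about short codewords or about error propagation in the decoder.

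\section{Conclusions}\label{secconc}
We have shown that the central limit count of spectral null words is accurate enough to drive an encoder that never fails. For fixed nulls at rational frequencies and large admissible $n$, almost all codewords are encoded and decoded with $O(n)$ operations on $O(\log n)$-bit integers, and the full set is handled at the same average cost. A fraction $1-o(1)$ is still reached in near-linear time for $K\le c(\ln n)^{1/3}$. For larger orders at dc, our encoder loses a polynomial factor in redundancy and relies on a stored string. Whether both drawbacks can be removed remains open.

\begin{thebibliography}{99}
\bibitem{IB} K. A. S. Immink and G. F. M. Beenker, ``Binary Transmission Codes with Higher Order Spectral Zeros at Zero Frequency,'' {\em IEEE Trans. Inform. Theory}, vol. 33, pp. 452-454, 1987.
\bibitem{KS} R. Karabed and P. H. Siegel, ``Matched Spectral-Null Codes for Partial-Response Channels,'' {\em IEEE Trans. Inform. Theory}, vol. 37, pp. 818-855, 1991.
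\bibitem{FL} G. Freiman and S. Litsyn, ``Asymptotically Exact Bounds on the Size of High-Order Spectral-Null Codes,'' {\em IEEE Trans. Inform. Theory}, vol. 45, pp. 1798-1807, 1999.
\bibitem{IC} K. A. S. Immink and K. Cai, ``Computation of the Spectrum of $\text{dc}^2$-Balanced Codes,'' arXiv:1812.09034, 2018.
\bibitem{Cov} T. M. Cover, ``Enumerative Source Encoding,'' {\em IEEE Trans. Inform. Theory}, vol. 19, pp. 73-77, 1973.
\bibitem{Ram} T. V. Ramabadran, ``A Coding Scheme for $m$-out-of-$n$ Codes,'' {\em IEEE Trans. Commun.}, vol. 38, pp. 1156-1163, 1990.
\bibitem{Knu} D. E. Knuth, ``Efficient Balanced Codes,'' {\em IEEE Trans. Inform. Theory}, vol. 32, pp. 51-53, 1986.
\bibitem{RSV} R. M. Roth, P. H. Siegel, and A. Vardy, ``High-Order Spectral-Null Codes: Constructions and Bounds,'' {\em IEEE Trans. Inform. Theory}, vol. 40, pp. 1826-1840, 1994.
\bibitem{TB} L. G. Tallini and B. Bose, ``On Efficient High-Order Spectral-Null Codes,'' {\em IEEE Trans. Inform. Theory}, vol. 45, pp. 2594-2601, 1999.
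\bibitem{TP} L. G. Tallini, D. Pelusi, R. Mascella, L. Pezza, S. Elmougy, and B. Bose, ``Efficient Non-Recursive Design of Second-Order Spectral-Null Codes,'' {\em IEEE Trans. Inform. Theory}, vol. 62, 2016.
\bibitem{SER} V. Skachek, T. Etzion, and R. M. Roth, ``Efficient Encoding Algorithm for Third-Order Spectral-Null Codes,'' {\em IEEE Trans. Inform. Theory}, vol. 44, pp. 846-851, 1998.
\bibitem{BG} J. Buhler, S. Golan, R. Pratt, and S. Wagon, ``Littlewood Polynomials, Spectral-Null Codes, and Equipowerful Partitions,'' arXiv:1912.03491, 2019.
\bibitem{Erd} T. Erd\'elyi, ``Inequalities for Exponential Sums,'' {\em Sbornik: Mathematics}, vol. 208, 2017.
\bibitem{Hal} G. Hal\'asz, ``On the First and Second Main Theorem in Tur\'an's Theory of Power Sums,'' in {\em Studies in Pure Mathematics}, Birkh\"auser, 1983.
\bibitem{Ris} J. Rissanen, ``Generalized Kraft Inequality and Arithmetic Coding,'' {\em IBM J. Res. Develop.}, vol. 20, pp. 198-203, 1976.
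\bibitem{Imm} K. A. S. Immink, ``A Practical Method for Approaching the Channel Capacity of Constrained Channels,'' {\em IEEE Trans. Inform. Theory}, vol. 43, pp. 1389-1399, 1997.
\bibitem{Acc} ``Arithmetic Coding as a Tool for Accelerating Constrained Codes,'' arXiv:2612.50020.
\end{thebibliography}
\end{document}
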